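# Constant inertia beyond 1/3 in the relaxed gradient projection method: the role of dimension and conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed gradient projection method of Vinh and Thuong for strongly monotone Lipschitz variational inequalities over a level set of a convex function $c$. The steps are vanishing and nonsummable, but the inertia is a constant $\frac13+\delta\ge\frac13$ with no safeguard. Suppose that $c$ is Lipschitz and has a global linear error bound, and let $\kappa\ge16$ bound the product of the two constants. We prove strong convergence for $\delta\le\gamma_0(\log\kappa)^{-1/2}$ in every Hilbert space, and for $\delta\le\gamma_0(n\log\log\kappa)^{-2/3}$ in $\mathbb R^n$, where $\gamma_0>0$ is absolute. Periodic orbits show that, in the worst case, the first bound is optimal up to a constant, and that in $\mathbb R^n$ the better of the two is optimal up to the iterated logarithm. In $\mathbb R^n$, a margin $\delta$ of order $(n^2\log(n+2))^{-2/3}$ is admissible however large $\kappa$ is. When the operator is absent, that margin is admissible for every convex $c$ with a nonempty level set.

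**Mathematics Subject Classification (2010):** 47J20, 65K15, 90C25, 52A41.

**Keywords:** Variational inequality, relaxed projection, inertial method, self-contracted curve, periodic orbit.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $c:\mathcal H\to\mathbb R$ be convex and continuous, and put $C=\{x:c(x)\le0\}$. Given $A:\mathcal H\to\mathcal H$, we look for $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

Fukushima [5] avoided projections onto $C$ by projecting onto half-spaces built from subgradients of $c$. Vinh and Thuong [15] added inertia and considered
$$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=P_{C_k}(w^k-\beta_kAw^k),$$
where $C_k$ is obtained by linearizing $c$ at $w^k$, $\beta_k\to0$ and $\sum\beta_k=\infty$. They proved strong convergence when $A$ is strongly monotone and Lipschitz and $\partial c$ is bounded on bounded sets. Their choice of $\alpha_k$ enforces $\alpha_k\|x^k-x^{k-1}\|=o(\beta_k)$, so the extrapolation is eventually negligible compared with the step size.

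For a constant $\alpha_k=\theta$ without this safeguard, the general theory stops at $1/3$. This bound goes back to Alvarez and Attouch [1], see also Maingé [9]. The condition of Maulén, Fierro and Peypouquet [11] for families of quasi-nonexpansive operators also reduces to $\theta<1/3$ for projections. Larger inertia has been obtained by changing the method, through under-relaxation [11], alternated inertia [14] or other step sizes of Polyak type [2, 12].

For arbitrary half-spaces, $1/3$ cannot be exceeded even in the plane. Indeed, if $\theta>1/3$, then $(1+\theta)\cos t-\theta\cos2t>1$ for small $t\ne0$. Hence some $\zeta\in\mathbb C$ with $|\zeta|>1$ satisfies $\operatorname{Re}((1+\theta)\zeta^{-1}-\theta\zeta^{-2})=1$. The unbounded sequence $x^k=\zeta^k$ is then generated by inertial projections onto half-planes containing $0$. The half-spaces of [15], however, are not arbitrary. This suggests a question: *does the fact that all half-spaces come from one convex function permit a constant inertia above $1/3$, and by how much?*

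We show that it does when $c$ has a finite condition number $\kappa\ge16$ (Definition 2.1) and $A$ is strongly monotone and Lipschitz. Let $\delta^*(n,\kappa)$ be the largest margin above $1/3$ that is safe for all such problems in dimension at most $n$. Up to absolute constants,
$$\max\Big\{\frac1{\sqrt{\log\kappa}},\frac1{(n\log\log\kappa)^{2/3}}\Big\}\lesssim\delta^*(n,\kappa)\lesssim\max\Big\{\frac1{\sqrt{\log\kappa}},\frac1{n^{2/3}}\Big\}.$$
The two sides agree for $n=\infty$. We also prove $\delta^*(n,\kappa)\gtrsim(n^2\log(n+2))^{-2/3}$ uniformly in $\kappa$. For Polyak's subgradient projection method [13], which is the case $\beta_k=0$, this last margin holds for every convex $c$ on $\mathbb R^n$ with $C\ne\emptyset$. We know of no earlier convergence theorem above $1/3$ for these iterations with a general nonsmooth $c$.

The usual energy can increase only while the velocity is nearly constant, and during such steps $c$ decreases geometrically. These parts of the orbit therefore resemble the self-contracted curves of Manselli and Pucci [10] and Daniilidis et al. [3]. To bound their length we adapt the net argument of Daniilidis, Deville and Durand-Cartagena [4]. That bound is exponential in $n\log n$. A volume argument, similar in spirit to the log-determinant potentials of online learning, turns it into a polynomial bound on the sum of squared steps. Our counterexamples interpolate a cycle by a convex function, as in [6], and pass through successive coordinate directions, as in [8].

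Section 2 contains three elementary lemmas. Convergence is proved in Section 3, and the periodic orbits are constructed in Section 4.

## 2. Preliminaries

We write $X\lesssim Y$ if $X\le KY$ with an absolute constant $K$, and $X\asymp Y$ if also $Y\lesssim X$. Constants in $O(\cdot)$ are absolute as well. The metric projection onto a closed convex set $Q$ is $P_Q$.

**Definition 2.1.** Let $\kappa\ge16$. The function $c$ is *$\kappa$-regular* if, for some $\mu>0$, it is $\kappa\mu$-Lipschitz and $c(x)\ge\mu\operatorname{dist}(x,C)$ for all $x\notin C$.

In this case the subgradient inequality at $P_Cx$ gives
$$\mu\le\|\xi\|\le\kappa\mu\qquad(x\notin C,\ \xi\in\partial c(x)).\tag{2.1}$$
Every maximum of finitely many affine functions on $\mathbb R^n$ with $C\neq\emptyset$ is $\kappa$-regular for some $\kappa$ [7]. For the constraint $\|x\|_1\le t$ of [15] one may take $\kappa=\max\{16,\sqrt n\}$.

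The first lemma is the computation behind the bound of [1], written as an identity.

**Lemma 2.2.** *Let $0\le\theta<1$ and let $\{x^k\}\subset\mathcal H$. Put $v_k=x^k-x^{k-1}$, $w^k=x^k+\theta v_k$, $z^k=x^k+\frac\theta{1-\theta}v_k$ and*
$$\begin{aligned}E_k(p)&=\|x^k-p\|^2-\theta\|x^{k-1}-p\|^2+2\theta\|v_k\|^2\\&=(1-\theta)\|z^k-p\|^2+\tfrac{\theta(1-2\theta)}{1-\theta}\|v_k\|^2.\end{aligned}\tag{2.2}$$
*Then*
$$E_{k+1}(p)-E_k(p)=(3\theta-1)\|v_{k+1}\|^2-\theta\|v_{k+1}-v_k\|^2-2\langle w^k-x^{k+1},x^{k+1}-p\rangle.\tag{2.3}$$
*If $\frac13\le\theta\le\frac25$, then $E_k(p)\asymp\|x^k-p\|^2+\|v_k\|^2$.*

*Proof.* Identity (2.3) follows from
$$\begin{aligned}\|x^{k+1}-p\|^2&=\|w^k-p\|^2-\|w^k-x^{k+1}\|^2-2\langle w^k-x^{k+1},x^{k+1}-p\rangle,\\ \|w^k-p\|^2&=(1+\theta)\|x^k-p\|^2-\theta\|x^{k-1}-p\|^2+\theta(1+\theta)\|v_k\|^2,\\ \|w^k-x^{k+1}\|^2&=(1-\theta)\|v_{k+1}\|^2+\theta\|v_{k+1}-v_k\|^2-\theta(1-\theta)\|v_k\|^2.\end{aligned}$$
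The last assertion follows from the second line of (2.2). □

**Lemma 2.3.** *Let $Z=-Z\subset\mathbb R^n$ be a convex body with support function $h_Z$. For nonzero $G,u\in\mathbb R^n$,*
$$\operatorname{vol}(Z+[-G,G])\ge\Big(1+\frac{|\langle G,u\rangle|}{h_Z(u)}\Big)\operatorname{vol}Z.$$

*Proof.* Each chord of $Z$ parallel to $G$ has length at most $2\|G\|h_Z(u)/|\langle G,u\rangle|$, and it is lengthened by $2\|G\|$. Apply Fubini's theorem. □

Put $\gamma=(8n+8)^{-1/2}$ and fix a $\gamma$-net $\mathcal N$ of the unit sphere of $\mathbb R^n$ with at most $(3/\gamma)^n$ points. The next lemma is a quantitative form of [4, Lemma 3.1].

**Lemma 2.4.** *If finitely many unit vectors $u_j\in\mathbb R^n$ satisfy $\langle u_i,u_j\rangle\ge-1/(2n+2)$, then some $\omega\in\mathcal N$ satisfies $\langle\omega,u_j\rangle\ge\gamma$ for all $j$.*

*Proof.* The point $q$ of least norm in their convex hull is a convex combination of at most $n+1$ of them. Hence $\|q\|^2\ge\frac1{n+1}-\frac1{2n+2}=4\gamma^2$. Since $\langle q,u_j\rangle\ge\|q\|^2$, any $\omega$ within $\gamma$ of $q/\|q\|$ works. □

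## 3. A relaxed gradient projection algorithm with constant inertia

We use the following assumptions.

(C1) $c$ is convex and continuous, and $C\ne\emptyset$.

(C2) $A$ is $\eta$-strongly monotone and $L$-Lipschitz continuous.

Under them, (1.1) has a unique solution $x^*$.

### 3.1. The algorithm

**Algorithm 3.1**

**Step 0:** Take $x^0,x^1\in\mathcal H$, $\theta=\frac13+\delta\in[\frac13,1)$, and $\beta_k>0$ with $\beta_k\to0$ and $\sum\beta_k=\infty$.

**Step 1:** For $k=1,2,\dots$, put $w^k=x^k+\theta(x^k-x^{k-1})$, pick any $\xi^k\in\partial c(w^k)$, and let
$$C_k=\{x:c(w^k)+\langle\xi^k,x-w^k\rangle\le0\},\qquad x^{k+1}=P_{C_k}(w^k-\beta_kAw^k).$$

We keep the notation of Lemma 2.2 and set
$$c_k=\max\{c(w^k),0\},\qquad g_k=w^k-P_{C_k}w^k,\qquad e_k=x^{k+1}-P_{C_k}w^k,$$
$$\sigma_k(p)=\langle g_k,w^k-g_k-p\rangle,\qquad d_k=\|v_{k+1}-v_k\|^2+\|e_k\|^2.$$

**Remark 3.1.** We have $C\subseteq C_k$ and $\|e_k\|\le\beta_k\|Aw^k\|$. Also
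$$g_k=\theta v_k-v_{k+1}+e_k,\qquad\|g_k\|^2\lesssim\|v_k\|^2+d_k\asymp\|v_{k+1}\|^2+d_k.\tag{3.1}$$
If $c_k=0$, then $g_k=0$. If $c_k>0$, then $g_k=c_k\xi^k/\|\xi^k\|^2$, and the subgradient inequality reads
$$\sigma_k(p)\ge-\frac{c(p)}{c_k}\|g_k\|^2\quad\forall p\in\mathcal H.\tag{3.2}$$
In particular $\sigma_k\ge0$ on $C$. We shall also use (3.2) at infeasible points $p$, and this is what distinguishes the $C_k$ from arbitrary half-spaces.

### 3.2. Convergence analysis

Throughout this subsection $\theta\le2/5$. Lemmas 3.2–3.5 assume (C1) and use no property of $A$ or $\beta_k$. We call an index $k$ *halving* if $0<c_{k+1}\le c_k/2$.

**Lemma 3.2.** *If $k$ is not halving, then $\|v_k\|^2\lesssim d_k+d_{k+1}$.*

*Proof.* Suppose that $d_k+d_{k+1}<t^2\|v_k\|^2$. Up to errors of norm $O(t)\|v_k\|$, we have $g_{k+1}=-(1-\theta)v_k$ and $w^{k+1}-w^k=v_k$. For a small absolute $t$ this gives $g_{k+1}\ne0$ and
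$$\frac{\sigma_{k+1}(w^k)}{\|g_{k+1}\|^2}=-\frac{2-\theta}{1-\theta}+O(t)\le-2.$$
By (3.2), $c(w^k)\ge2c_{k+1}>0$, so $k$ is halving. □

For an interval of integers $J=[s,t)$, define
$$V(J)=\sum_{k\in J}\|v_{k+1}\|^2,\qquad D(J)=\sum_{k\in J}d_k,\qquad\tau(J)=\sum_{k\in J}\|e_k\|,$$
$$R(J)=\operatorname{diam}\{x^{s-1},\dots,x^t\}+\tau(J).$$
The function $R$ is increasing under inclusion and subadditive on adjacent intervals.

Three absolute constants will be fixed, in this order: a small $\varepsilon>0$, a large $\Lambda\ge1$, and a large $m_0$. No implied constant in Lemmas 3.3–3.5 depends on them. In those lemmas, $m$ is an integer with
$$(\delta+2^{-m})\Lambda m^2\le\varepsilon,\tag{3.3}$$
and one of the following holds.

(M1) $c$ is $\kappa$-regular and $m\ge m_0(\log\kappa)^{1/4}$.

(M2) $c$ is $\kappa$-regular, $\mathcal H=\mathbb R^n$ and $m\ge m_0(n\log\log\kappa)^{1/3}$.

(M3) $\mathcal H=\mathbb R^n$ and $m\ge m_0(n^2\log(n+2))^{1/3}$.

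We call an interval *tame* if every subinterval $J$ of it, itself included, satisfies
$$V(J)\le\Lambda m^2\big(D(J)+R(J)^2\big).\tag{3.4}$$
We shall prove by induction that all intervals are tame. The first step is a Fejér-type estimate on tame intervals.

**Lemma 3.3.** *Let $J=[s,t)$ be tame, and suppose that $\sigma_k(p)\ge-2^{-m}\|g_k\|^2-\zeta_k$ on $J$, where $\zeta_k\ge0$. Put $\zeta=\sum_J\zeta_k$ and omit the argument $J$. Then*
$$E_t(p)-E_s(p)+\tfrac16D+\sum_J|\sigma_k(p)|\lesssim\varepsilon R^2+\tau(R+\|x^s-p\|)+\zeta,\tag{3.5}$$
$$R^2+D+\sum_J|\sigma_k(p)|\lesssim E_s(p)+\tau^2+\zeta.\tag{3.6}$$

*Proof.* By (2.3),
$$E_{k+1}(p)-E_k(p)=3\delta\|v_{k+1}\|^2-\theta d_k-2\sigma_k(p)+\theta\|e_k\|^2+2\langle e_k,x^{k+1}-g_k-p\rangle.$$
The last two terms are $O(\|e_k\|(R+\|x^s-p\|))$, and
$$-2\sigma_k(p)\le-|\sigma_k(p)|+3\cdot2^{-m}\|g_k\|^2+3\zeta_k.$$
By (3.1), (3.3) and (3.4), we have $\delta V+2^{-m}\sum_J\|g_k\|^2\lesssim\varepsilon(D+R^2)$. Since $\theta\ge1/3$, summation gives (3.5) for small $\varepsilon$.

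Next, $R^2\lesssim\tau^2+\max_{s\le k\le t}E_k(p)$. Applying (3.5) to the initial segments of $J$ yields
$$R^2\lesssim E_s(p)+\tau^2+\varepsilon R^2+\tau R+\zeta.$$
For small $\varepsilon$ this bounds $R^2$ as in (3.6). The other two terms of (3.6) are then bounded by (3.5). □

Fix an interval $I$ with first index $a$. Cut it into consecutive *blocks* $B=[b,b+5m)$ and a remainder of fewer than $5m$ indices. A block is *straight* if $mD(B)<\varepsilon_1\|v_b\|^2$, in which case $\sum_B\sqrt{d_k}\le\sqrt{5\varepsilon_1}\|v_b\|$. We fix the absolute constant $\varepsilon_1$, independently of $\varepsilon,\Lambda,m_0$, so small that every straight block satisfies
$$\|v_{k+1}-v_b\|\le\tfrac1{10}\|v_b\|,\quad\|g_k+(1-\theta)v_b\|\le\tfrac1{10}\|v_b\|\quad(k\in B),\qquad\tau(B)\le\|v_b\|,\tag{3.7}$$
and all its indices, except possibly the last, are halving. This is possible by Lemma 3.2.

For a straight block put $s_B=m\|v_b\|$. Then $R(J)\asymp s_B$ for every interval $J\subseteq B$ with at least $m$ indices. Moreover,
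$$V(B)\lesssim s_B^2/m\ \text{ if $B$ is straight},\qquad V(B)\lesssim m^2D(B)\ \text{ otherwise},\tag{3.8}$$
because $\|v_{k+1}\|^2\le2\|v_b\|^2+10mD(B)$ for $k\in B$.

Let $\nu_k=\lfloor\log_2c_k\rfloor$, with $\nu_k=-\infty$ if $c_k=0$. The *predecessor* $l(B)$ of a straight block is the largest $l\in[a,b)$ with $\nu_l\le\nu_{b+2m}$. If there is none, put $l(B)=a-1$. Thus
$$\nu_k>\nu_{b+2m}\qquad(l(B)<k<b+2m).\tag{3.9}$$
If $p\in\operatorname{conv}\{w^j:b+3m\le j\le b+4m\}$, then $c(p)\le2^{-m}c_{b+2m}$, so (3.2) gives
$$\sigma_k(p)\ge-2^{-m}\|g_k\|^2\qquad(l(B)<k<b+2m).\tag{3.10}$$
Straight blocks $B_1,\dots,B_N$ with first indices $b_1<\dots<b_N$ form a *chain* if $l(B_j)<b_1$ for every $j$. The next lemma is where dimension and conditioning limit the growth of the energy.

**Lemma 3.4.** *Suppose that all proper subintervals of $I$ are tame. For a chain, put $s_j=s_{B_j}$ and $R=R([b_1,b_N+5m))$. Then $\sum_js_j^2\lesssim m^3R^2$.*

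*Proof.* Put $S=\sum_js_j$, and note that $s_j\lesssim R$.

*Step 1: a bound on $S$ for $\kappa$-regular $c$.* By (3.9),
$$c_{b_{j+1}+2m}\le c_{b_j+3m}\le2^{-m}c_{b_j+2m}.$$
We have $s_j\asymp m\|g_{b_j+2m}\|$ and $\|g_k\|=c_k/\|\xi^k\|$. Hence (2.1) gives $s_j\lesssim R\min\{1,\kappa2^{-m(j-1)}\}$, and
$$S\lesssim(1+m^{-1}\log\kappa)R.\tag{3.11}$$
Since $\sum s_j^2\lesssim RS$, the lemma follows under (M1).

*Step 2: a volume estimate in $\mathbb R^n$.* Let
$$G_j=\sum_{k=b_j}^{b_j+m-1}g_k,\qquad u_j=w^{b_j+4m}-w^{b_j+3m}.$$
By (3.7), $\|G_j+(1-\theta)mv_{b_j}\|\le s_j/10$ and $\|u_j-mv_{b_j}\|\le s_j/5$. Therefore $\|G_j\|\le s_j$ and $|\langle G_j,u_j\rangle|\ge s_j^2/4$.

Observe that $\langle g_k,u_j\rangle=\sigma_k(w^{b_j+3m})-\sigma_k(w^{b_j+4m})$. By (3.10), we may apply (3.6) on $[b_1,b_j)$ to both points, with $\zeta=0$. This gives
$$\sum_{i<j}|\langle G_i,u_j\rangle|\lesssim R^2.$$
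Let $Z_0$ be the ball of radius $R$ about $0$, and let $Z_j=Z_{j-1}+[-G_j,G_j]$. We have shown that $h_{Z_{j-1}}(u_j)\lesssim R^2$. Lemma 2.3 and $s_j\lesssim R$ now give $\log(\operatorname{vol}Z_j/\operatorname{vol}Z_{j-1})\gtrsim s_j^2/R^2$. Since $Z_N$ lies in the ball of radius $R+S$,
$$\sum_js_j^2\lesssim nR^2\log(1+S/R).\tag{3.12}$$
Together with (3.11), this proves the lemma under (M2).

*Step 3: a bound on $S$ under* (M3). As $B_j$ is straight, some $t_j\in[b_j+3m,b_j+4m)$ satisfies $\sqrt{d_{t_j}}\le s_j/m^2$. Put
$$y_j=w^{t_j}+\frac{\theta^2}{1-\theta}(w^{t_j+1}-w^{t_j}),\qquad\tau_{ij}=\tau([t_i,t_j)).$$
Inequality (3.10) for $B_j$ applies to $y_j$. Since $z^t=w^t+\frac{\theta^2}{1-\theta}v_t$ and $w^{t+1}-w^t=v_t+(1+\theta)(v_{t+1}-v_t)$,
$$\|y_j-z^{t_j}\|\lesssim s_j/m^2.\tag{3.13}$$

Let $i<j$. The interval $J=[t_i,b_j+2m)$ contains at least $m$ indices of each of $B_i$ and $B_j$. By (3.6) with $p=y_j$,
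$$s_i+s_j\lesssim R(J)\lesssim\|y_j-y_i\|+s_i/m+\tau_{ij}.$$
Absorbing $s_i/m$, we get
$$s_i+s_j+R([t_i,t_j))\lesssim\|y_j-y_i\|+\tau_{ij}.\tag{3.14}$$

Let $F_i$ be the set of $j>i$ with $\|y_j-y_i\|>m^2\tau_{ij}$. Take $j<k$ in $F_i$, and put $u=y_j-y_i$ and $u'=y_k-y_i$. Apply (3.5) on $[t_i,t_j)$ with $p=y_k$. Using (2.2), (3.13) and (3.14), we obtain
$$\|u'-u\|^2-\|u'\|^2\lesssim\varepsilon\|u\|^2+m^{-2}\|u\|(\|u\|+\|u'\|).$$
The left side equals $\|u\|^2-2\langle u,u'\rangle$. For small $\varepsilon$ and large $m_0$, it follows that $\langle u,u'\rangle\ge-O(m^{-2})\|u\|\|u'\|$.

Since $m^2\ge m_0^2n$, Lemma 2.4 gives $\omega_i\in\mathcal N$ with $\langle\omega_i,y_j-y_i\rangle\ge\gamma\|y_j-y_i\|$ for all $j\in F_i$. For every $j>i$, whether in $F_i$ or not, we then have
$$\langle\omega_i,y_j-y_i\rangle+3m^2\tau_{ij}\ge\gamma(\|y_j-y_i\|+\tau_{ij})\gtrsim\gamma s_i.$$
Fix $\omega\in\mathcal N$ and sum this over consecutive members of $\{i:\omega_i=\omega\}$. The left side telescopes, so the corresponding $s_i$ have sum $O(m^2R/\gamma)$. Hence $S\lesssim(3/\gamma)^{n+1}m^2R$. By (3.12),
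$$\sum_js_j^2\lesssim\big(n^2\log(n+2)+n\log m\big)R^2\lesssim m^3R^2.\qquad□$$

The values $c_k$ may rise between straight blocks, so an orbit need not form a single chain. We now split it into chains and charge each rise to $D$ or to $\tau$.

**Lemma 3.5.** *Every interval is tame.*

*Proof.* We use induction on the length. Suppose that all proper subintervals of $I$ are tame. We must prove (3.4) for $I$.

*Step 1: the cost of the predecessors.* Let $l\ge a$ be the predecessor of some straight block. Put $J_l=[l,b+m)$, where $b$ is the first index of the last block with this predecessor, and
$$q_l=d_l+d_{l+1}+\sum_{k\in J_l}\frac{c_l}{c_k}\|g_k\|^2.$$
A term with $c_k=0$, which can occur only for $k=l$, is read as $0$. We claim that
$$\sum_lq_l\lesssim D(I)+2^{-m}V(I).\tag{3.15}$$

Fix $k$ in some $J_l$ with $c_k>0$. Let $r\le m$ be the largest integer such that $k,\dots,k+r-1$ are halving. By (3.9), the predecessors $l$ with $k\in J_l$ have distinct values $\nu_l$, and each satisfies $\nu_l\le\nu_{k+r}\le\nu_k-r$. Hence the sum of $c_l/c_k$ over these $l$ is at most $4\cdot2^{-r}$.

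By (3.1), the indices $k$ with $r=m$ contribute $O(2^{-m}(V(I)+D(I)))$. If $r<m$, then $k+r$ is not halving and $k+r+1\in I$. Lemma 3.2 and (3.1) then give
$$\|g_k\|^2\lesssim(r+1)\sum_{i=k}^{k+r+1}d_i.$$
These indices contribute at most a constant times $\sum_r2^{-r}(r+1)(r+2)D(I)$. This proves (3.15).

*Step 2: the distance from a block to its predecessor.* Let $B$ be straight with $l=l(B)\ge a$, and put $\tau_B=\tau([l,b))$. Since $\nu_{l+1}>\nu_l$, the index $l$ is not halving. Thus $E_l(w^l)\lesssim\|v_l\|^2\lesssim q_l$. By (3.2), (3.7) and (3.6) with $p=w^l$,
$$s_B\lesssim R([l,b+m))\lesssim\sqrt{q_l}+\tau_B+s_B/m.$$
Absorbing the last term gives
$$R([l,b+5m))^2\lesssim q_l+\tau_B^2.\tag{3.16}$$

*Step 3: decomposition into chains.* We divide the straight blocks into three classes and apply Lemma 3.4 in each.

(i) The blocks with $l(B)=a-1$ form one chain. They contribute $O(m^3R(I)^2)$ to $\sum s_B^2$.

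(ii) For each $l\ge a$, the blocks with $l(B)=l$ and $\tau_B^2\le q_l$ form a chain. By (3.16) for its last block, this chain contributes $O(m^3q_l)$.

(iii) Every other straight block has $\tau_B^2>q_{l(B)}$. Put $T(k)=\tau([a,k))$ and $h_i=2^{-i}\tau(I)$. For each such block choose integers $i\ge0$ and $1\le j\le2^i$ with
$$h_i\le\tau_B<2h_i,\qquad T(l(B))<jh_i\le T(b).$$
Since $T$ is nondecreasing, the blocks with the same pair $(i,j)$ form a chain. By (3.16) for its last block, it contributes $O(m^3h_i^2)$. Finally, $\sum_i2^ih_i^2=2\tau(I)^2$.

Adding the three classes and using (3.15), we get
$$\sum_Bs_B^2\lesssim m^3\big(R(I)^2+D(I)+2^{-m}V(I)\big).$$
The remainder of $I$ contributes at most $5mR(I)^2$ to $V(I)$. By (3.8),
$$V(I)\le Km^2\big(R(I)^2+D(I)\big)+Km^22^{-m}V(I),$$
where $K\ge1$ does not depend on $\Lambda$. Take $\Lambda=2K$, and take $m_0$ so large that $Km^22^{-m}\le1/2$ for all $m\ge m_0$. Then (3.4) holds for $I$. □

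We can now prove the main result.

**Theorem 3.6.** *There is an absolute constant $\gamma_0>0$ such that, under* (C1) *and* (C2), *every sequence generated by Algorithm 3.1 converges strongly to $x^*$ in each of the following cases.*

(a) *$c$ is $\kappa$-regular and $\delta\le\gamma_0(\log\kappa)^{-1/2}$.*

(b) *$c$ is $\kappa$-regular, $\mathcal H=\mathbb R^n$ and $\delta\le\gamma_0(n\log\log\kappa)^{-2/3}$.*

(c) *$\mathcal H=\mathbb R^n$, $\delta\le\gamma_0(n^2\log(n+2))^{-2/3}$, and at least one of the following holds: $c$ is $\kappa$-regular for some $\kappa$; $c$ is Lipschitz and $C$ is bounded; the sequence is bounded.*

*Proof.* Let $m$ be the least integer allowed by (M1), (M2) or (M3), respectively. For large $m_0$ and small $\gamma_0$, we have (3.3) and $\theta\le2/5$. Below, $M$ denotes constants depending only on $m,\eta,L$ and $\|Ax^*\|$.

Put $\rho_k=\operatorname{dist}(x^k,C)+\|v_k\|$. Lemma 3.5 and (3.6) with $p=P_Cx^s$ give, for every $J=[s,t)$,
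$$\rho_t^2+R(J)^2+D(J)+V(J)\le M\big(\rho_s^2+\tau(J)^2\big).\tag{3.17}$$
Here we also used $\rho_t\le\rho_s+2R(J)$.

Next, for each $h>0$ there is $\Gamma_h$ such that
$$\operatorname{dist}(w^k,C)\le h+\Gamma_h\|g_k\|\quad\forall k.\tag{3.18}$$
If $c$ is $\kappa$-regular, take $\Gamma_h=\kappa$. In the other two cases the $\xi^k$ are bounded, so it suffices to bound $c(w^k)/\operatorname{dist}(w^k,C)$ away from zero when the denominator is at least $h$. For a bounded sequence this follows from compactness. If $C$ is bounded, $c$ has a positive minimum on $\{x:\operatorname{dist}(x,C)=h\}$, and convexity on the segment $[P_Cw^k,w^k]$ gives the bound.

Fix a small $h>0$. Cut a tail of the integers into intervals $J_i=[k_i,k_{i+1})$ with $h\le\sum_{J_i}\beta_k\le2h$. Their lengths $|J_i|$ tend to infinity. Put $a_i=E_{k_i}(x^*)^{1/2}$, so that $\rho_{k_i}\le Ma_i$. By (C2) and (3.17),
$$\tau(J_i)\le Mh(1+a_i+R(J_i))\le Mh(1+a_i+\tau(J_i)).$$
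For small $h$ this gives $\tau(J_i)\le Mh(1+a_i)$.

By (3.1) and (3.17), some $k\in J_i$ satisfies $\|v_k\|+\|g_k\|\le M(1+a_i)|J_i|^{-1/2}$. For large $i$, (3.18) then gives $\rho_k\le2h(1+a_i)$. Applying (3.17) on $[k,k_{i+1})$, we get $\rho_{k_{i+1}}\le Mh(1+a_i)$. Consequently, with $b_i=1+a_i+a_{i-1}$ and for large $i$,
$$\rho_{k_i}+R(J_i)+V(J_i)^{1/2}\le Mhb_i.\tag{3.19}$$

Let $p=P_Cx^{k_i}$. By (1.1) and strong monotonicity, $\langle Ap,p-x^*\rangle\ge\eta\|p-x^*\|^2$. By (2.2) and (3.19), $a_i^2\le\|p-x^*\|^2+Mhb_i^2$. For $k\in J_i$, both $w^k$ and $x^{k+1}$ lie within $Mhb_i$ of $p$. Hence
$$\langle Aw^k,x^{k+1}-x^*\rangle\ge\eta a_i^2-Mhb_i^2\qquad(k\in J_i).$$
Since $x^*\in C_k$, the projection inequality gives
$$\langle w^k-x^{k+1},x^{k+1}-x^*\rangle\ge\beta_k\langle Aw^k,x^{k+1}-x^*\rangle.$$
Summing (2.3) over $J_i$, we obtain, for small $h$ and large $i$,
$$a_{i+1}^2\le(1-2\eta h)a_i^2+Mh^2b_i^2\le(1-\eta h)\max\{a_i^2,a_{i-1}^2\}+Mh^2.$$
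Thus $\limsup a_i^2\le Mh$, and (3.19) gives $\limsup\|x^k-x^*\|^2\le Mh$. Since $M$ does not depend on $h$, we conclude that $x^k\to x^*$. □

When the operator is absent, no regularity or boundedness assumption is needed.

**Corollary 3.7.** *Let $c:\mathbb R^n\to\mathbb R$ be convex with $C\ne\emptyset$, and let $0\le\delta\le\gamma_0(n^2\log(n+2))^{-2/3}$. Then the iteration of Step 1 with $\beta_k=0$ converges to a point of $C$.*

*Proof.* Inequality (3.17) holds with $\tau=0$. Hence the sequence is bounded, $v_k\to0$ and $g_k\to0$. By (3.18), $\rho_k\to0$. Applying (3.17) to the tails shows that the sequence is Cauchy, and its limit lies in $C$. □

## 4. Periodic orbits

In this section $0<\delta\le1/3$, $\theta=\frac13+\delta$ and $m=\lceil m_1\delta^{-1/2}\rceil$, where $m_1$ is a large absolute constant. We first build a slowly expanding spiral and then close it.

Let $a_0,a_1,\dots$ be orthonormal. Put $p_0=a_0$ and $p_{i+1}=\frac12p_i+\frac{\sqrt3}2a_{i+1}$. The unit vectors $p_i$ and $p_{i+1}$ are joined by a circular arc of length $\pi/3$ in the plane $\Pi_i=\operatorname{span}\{p_i,a_{i+1}\}$.

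Let $\alpha_0,\dots,\alpha_{m-1}$ be proportional to $4+\min\{k,m-1-k\}$ and have sum $\pi/3$. Extend them with period $m$. Then
$$m^{-2}\lesssim\alpha_k\lesssim m^{-1},\qquad\tfrac45\le\alpha_{k+1}/\alpha_k\le\tfrac54,\qquad|\alpha_{k+1}-\alpha_k|+\alpha_0+\alpha_{m-1}\lesssim m^{-2}.$$
Put $u_{-1}=u_0=p_0$, and obtain $u_{k+1}$ from $u_k$ by advancing a length $\alpha_k$ along the arcs. Thus $u_{im}=p_i$, and $\|u_{k+1}-2u_k+u_{k-1}\|\lesssim m^{-2}$, including at the corners. Define $x^{-1}=x^0=a_0$, $r_{-1}=r_0=1$ and
$$r_{k+1}=\langle w^k,u_{k+1}\rangle,\qquad x^{k+1}=r_{k+1}u_{k+1},\qquad g_k=w^k-x^{k+1},\tag{4.1}$$
with $w^k$ and $v_k$ as in Lemma 2.2.

**Lemma 4.1.** *There is an integer $M\lesssim m^3$ such that the following hold with $N=Mm$.*

(1) *$30\le\|x^N\|\le45$, $\langle a_0,x^N\rangle\le1$ and $\|v_N\|\lesssim m^{-2}$.*

(2) *The points $x^N,w^0,\dots,w^N$ have nonnegative coordinates, $\|w^j\|\lesssim1$, and $\langle a_0,w^j\rangle\le2$.*

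(3) *If $0\le k<j\le N$, then $\langle g_k,x^{k+1}\rangle=0$, $\langle g_k,w^j\rangle\le0$ and $\langle g_k,x^N\rangle\le0$.*

(4) *$\|g_k\|\asymp\|v_{k+1}\|\asymp\alpha_k$ for $0\le k<N$.*

*Proof.* By (4.1), $r_{k+1}-r_k=\theta(r_k-r_{k-1})+O(m^{-2})(r_k+r_{k-1})$. Since $\theta\le2/3$, induction gives $r_k>0$ and $|r_{k+1}-r_k|\lesssim m^{-2}r_k$. Hence $r_k$ changes by a factor $1+O(1/m)$, at most $3/2$, along each arc. Moreover,
$$\|v_{k+1}\|\asymp\alpha_kr_k,\qquad\|v_{k+1}-v_k\|\lesssim m^{-2}r_k,\qquad E_k(0)=(1-\theta+O(m^{-2}))r_k^2.$$

By construction $\langle g_k,x^{k+1}\rangle=0$. Sum (2.3) with $p=0$ over the $i$-th arc. The positive terms total at least a constant times $\delta m^{-1}r_{im}^2$, and the negative terms total $O(m^{-3})r_{im}^2$. For large $m_1$ we get
$$E_{(i+1)m}(0)\ge(1+m^{-3})E_{im}(0).$$
Let $M$ be the first integer with $r_{Mm}\ge30$. Then $M\lesssim m^3$, and $\frac12\le r_k\le45$ for $k\le N$. Since $\langle a_0,p_M\rangle=2^{-M}$ and $r_N\le(3/2)^M$, assertion (1) follows.

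Let $im<j\le(i+1)m$. Then $w^j\in\Pi_i$, and its polar angle, measured from $p_i$, lies between that of $u_j$ and $\pi/3+O(1/m)<\pi/2$. So $w^j$ is a nonnegative combination of $p_i$ and $a_{i+1}$. Also $\langle a_0,w^j\rangle\le2^{-i}(3/2)^{i+1}(1+O(1/m))\le2$. This proves (2).

Now let $im\le k<(i+1)m$, and let $t$ be the forward unit tangent of the $i$-th arc at $u_{k+1}$. We have $\langle u_k,t\rangle=-\sin\alpha_k$ and $|\langle u_{k-1},t\rangle|\le\frac94\alpha_k$. Therefore
$$-\langle g_k,t\rangle=-\langle w^k,t\rangle\ge\big(1-\tfrac54\theta-O(m^{-2})\big)r_k\alpha_k\gtrsim\alpha_k.$$
Together with $\|g_k\|\le\|v_k\|+\|v_{k+1}\|$, this gives (4). It also shows that the projection of $g_k$ onto $\Pi_i$ is a negative multiple of $t$.

The vector $g_k$ is orthogonal to $a_{i+2},a_{i+3},\dots$. Modulo these directions, $x^N$ and all $w^j$ with $j>(i+1)m$ are nonnegative multiples of $p_{i+1}$. Both $p_{i+1}$ and the points $w^j$ with $k<j\le(i+1)m$ have polar angle between that of $u_{k+1}$ and $\pi/2$. Their inner products with $t$ are thus nonnegative, which proves (3). □

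**Theorem 4.2.** *Let $0<\delta\le1/3$, and let $\{\beta_k\}$ be any bounded nonnegative sequence. There exist $n\lesssim\delta^{-3/2}$, a $\kappa$-regular convex function $c$ on $\mathbb R^n$ with $\log\kappa\lesssim\delta^{-2}$, a gradient mapping $A$ satisfying* (C2), *and starting points in $\mathbb R^n$, such that $C$ is a Euclidean ball of positive radius and Step 1 of Algorithm 3.1 generates a nonconstant periodic sequence.*

*Proof.* *Step 1: closing the spiral.* Add a unit vector $f$ orthogonal to $a_0,\dots,a_M$, so that $n=M+2\lesssim\delta^{-3/2}$. Put
$$y_{-1}=-1,\quad y_0=0,\quad y_k=\theta+\dots+\theta^k<2,\qquad s=\tfrac2\theta+\tfrac12\langle a_0,x^N\rangle\in[3,7].$$
Define a sequence of period $N+4$ by
$$X^{-2}=0,\qquad X^k=x^k+y_kf\quad(-1\le k\le N),\qquad X^{N+1}=\tfrac12x^N+sf.$$
Let $W^k=X^k+\theta(X^k-X^{k-1})$ and $G_k=W^k-X^{k+1}$. Then $W^k=w^k+y_{k+1}f$ for $0\le k\le N$, and $G_k=g_k$ for $0\le k<N$. The remaining vectors are
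$$\begin{aligned}G_{-2}&=-\tfrac\theta2x^N-a_0-(\theta s-1)f,&G_{-1}&=\theta a_0-(1+\theta)f,\\G_N&=\tfrac12x^N+\theta v_N-(s-y_{N+1})f,&G_{N+1}&=W^{N+1}=\tfrac{1-\theta}2x^N+(s+\theta(s-y_N))f.\end{aligned}$$
We claim that, for $-2\le k\le N+1$,
$$\langle G_k,X^{k+1}\rangle\ge0,\qquad\langle G_k,W^j-X^{k+1}\rangle\le0\quad(k<j\le N+1).\tag{4.2}$$

- For $k=-2$, the choice of $s$ makes $G_{-2}$ orthogonal to $X^{-1}=a_0-f$, hence to $W^{-1}=(1+\theta)X^{-1}$. The coordinates of $G_{-2}$ are nonpositive, and those of $W^0,\dots,W^{N+1}$ are nonnegative.
- For $k=-1$, we have $\langle G_{-1},X^0\rangle=\theta>0$ and $\langle G_{-1},W^j-X^0\rangle\le\theta-(1+\theta)\theta<0$.
- For $0\le k<N$, the claim follows from Lemma 4.1 (3).
- For $k=N$, we have $\langle G_N,X^{N+1}\rangle\ge225-49-O(m^{-2})>0$. The vector $W^{N+1}-X^{N+1}=\theta(-\frac12x^N+(s-y_N)f)$ has negative inner product with $G_N$.
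- For $k=N+1$, we have $X^{N+2}=0$.

*Step 2: affine pieces.* Put $\mu_{N+1}=1$ and
$$\frac{\mu_{k-1}}{\mu_k}=2+\frac{\|G_k\|+\|W^k-W^{k-1}\|}{\|G_{k-1}\|},\qquad\ell_k(x)=\frac{\mu_k}{\|G_k\|}\langle G_k,x-X^{k+1}\rangle.$$
The $\mu_k$ decrease, and $\ell_k(W^k)+\mu_k\|W^k-W^{k-1}\|<\ell_{k-1}(W^{k-1})$. For $j<k$ it follows that
$$\ell_k(W^j)\le\ell_k(W^k)+\sum_{i=j+1}^k\mu_i\|W^i-W^{i-1}\|<\ell_j(W^j).$$
For $j>k$, (4.2) gives $\ell_k(W^j)\le0$. Since $\ell_j(W^j)\ge\|W^{N+1}\|\ge3$, we have
$$\ell_j(W^j)>\max\{1,\ell_k(W^j)\}\qquad(j\ne k).\tag{4.3}$$
By Lemma 4.1 (4), $\mu_{k-1}/\mu_k\lesssim1+m^2\theta^k$ for $1\le k<N$. The other four ratios are $O(m^2)$. Hence
$$\log\mu_{-2}\lesssim N+\log^2m\lesssim\delta^{-2}.$$

*Step 3: making the origin strictly feasible.* We perturb the cycle, keeping $N$ and the $\mu_k$ fixed. First increase $s$ slightly, which makes $\langle G_{-2},X^{-1}\rangle$ positive. Then take $\lambda<1$ close to $1$, use $r_{k+1}=\lambda\langle w^k,u_{k+1}\rangle$ in (4.1), and put $X^{-2}=X^{N+2}=(1-\lambda)W^{N+1}$. This makes $\langle G_k,X^{k+1}\rangle$ positive for $0\le k<N$ and for $k=N+1$. By continuity, the finitely many strict inequalities already obtained persist. Thus (4.3) still holds, and $\ell_k(0)<0$ for all $k$.

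*Step 4: the function and the operator.* Choose $\rho>0$ such that all $\ell_k$ are negative on the ball $\|x\|\le\rho$. Put $\mu=1/\max_j\|W^j\|\asymp1$ and
$$c(x)=\max\big\{\mu(\|x\|-\rho),\ \ell_{-2}(x),\dots,\ell_{N+1}(x)\big\}.$$
Then $C$ is this ball, and $c$ is $\kappa$-regular with $\kappa=\mu_{-2}/\mu$. By (4.3), $c=\ell_k$ near $W^k$. The half-space generated at $W^k$ is therefore $\{\ell_k\le0\}$.

For small $\epsilon>0$, the function $\max_k\{\ell_k(x)+\epsilon\|x-W^k\|^2\}$ equals its $k$-th term near $W^k$. It is the sum of $\epsilon\|x\|^2$ and a polyhedral convex function. Convolving the latter with a smooth, even, nonnegative kernel of integral one and small support, we obtain a strongly convex $F$ with Lipschitz gradient and $\nabla F(W^k)=\mu_kG_k/\|G_k\|$.

Let $A=t\nabla F$, where $t>0$ is so small that $t\mu_k\sup_j\beta_j\le\|G_k\|$ for all $k$. Then $W^k-\beta_jAW^k$ lies on the segment $[X^{k+1},W^k]$, and its projection onto $\{\ell_k\le0\}$ is $X^{k+1}$. Started from two consecutive points of the cycle, the algorithm follows it forever. □

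In particular, the safeguard of [15] cannot simply be removed at the value $\theta=0.6$ used in its experiments, if convergence is required for all data.

For $1\le n\le\infty$ and $\kappa\ge16$, let $\delta^*(n,\kappa)$ be the infimum of those $\delta\in[0,\frac23)$ for which some run of Algorithm 3.1 fails to converge strongly to $x^*$, under (C1) and (C2), with $\dim\mathcal H\le n$ and $c$ $\kappa$-regular. If there is no such $\delta$, put $\delta^*(n,\kappa)=\frac23$.

**Corollary 4.3.** *We have $\delta^*(\infty,\kappa)\asymp(\log\kappa)^{-1/2}$. For finite $n$, with $\ell=\min\{\log\log\kappa,\ n\log(n+2)\}$,*
$$\max\{(\log\kappa)^{-1/2},(n\ell)^{-2/3}\}\lesssim\delta^*(n,\kappa)\lesssim\max\{(\log\kappa)^{-1/2},n^{-2/3}\}.$$

*Proof.* The lower bounds are Theorem 3.6. For the upper bounds, let $\delta$ be a large absolute multiple of $\max\{(\log\kappa)^{-1/2},n^{-2/3}\}$. If $\delta\le1/3$, apply Theorem 4.2. Otherwise $\delta^*\le\frac23\le2\delta$. □

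**Remark 4.4.** We do not know whether the factor $\ell$ can be removed. Uniformly in $\kappa$, our bounds place the margin between the orders $n^{-4/3}(\log(n+2))^{-2/3}$ and $n^{-2/3}$. We have not computed $\gamma_0$, so the results give the order of the margin rather than a numerical value of $\theta$.
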